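\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Recovering a diffusion from suprema data alone:\\ identifiability, minimax rates and risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A stationary scalar diffusion is observed only through its daily suprema, so that its value is never seen at a known time. We prove that these data determine the law of the process, for every regular diffusion, and we give an inversion formula. We then find the exact minimax rates in the standard reflected model, with volatility of Sobolev regularity $s>3/2$ and drift of regularity $s-1$. From $n$ suprema, they are $n^{-s/(2s+3)}$ for the volatility and $n^{-(s-1)/(2s+1)}$ for the drift. The first is the optimal rate from $n$ daily values of the process itself. The second is strictly faster than any rate attainable from such values. Both are reached by one weighted least squares fit of distribution functions. The same fit estimates the probability of a heat wave, which depends on unobserved infima, at the rate $n^{-1/2+o(1)}$. No estimator reaches this rate for the mean time spent over a threshold.
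\end{abstract}

\section{Introduction}

The harm done by a heat wave depends on the whole path of the temperature, nights included, while a weather archive may hold only the highest value of each day. The authors of \cite{BDGMR} propose to fit a diffusion to these suprema and to compute risk measures in the fitted model. They take an Ornstein--Uhlenbeck (OU) process and estimate its three parameters by least squares on the cumulative distribution function (cdf) of the supremum. Their estimator is consistent under an injectivity condition, which they check numerically. This leads to a basic question: how much of the dynamics is contained in the suprema, and how much is supplied by the OU assumption?

When the values $X_0,\dots,X_n$ of the diffusion are observed, the nonparametric theory is well developed. The coefficients are identified in \cite{HST} from the invariant density and one eigenpair of the transition operator. In \cite{GHR}, the minimax rates are shown to be $n^{-s/(2s+3)}$ for the volatility and $n^{-(s-1)/(2s+3)}$ for the drift (see also \cite{NS,Cho}, and \cite{BDH} for temperature models). Extrema have long been used \emph{in addition} to these values to improve parametric estimators \cite{GK,HR}. Minimax rates from independent exit experiments with observed starting points are obtained in \cite{NV}. All these methods use the position of the process at known times. The suprema give no such position and do not form a Markov chain. We know of no earlier nonparametric identification result or rate for them.

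We first show that the suprema determine any stationary regular diffusion (Theorem \ref{th:id}). Our main result (Theorems \ref{th:up} and \ref{th:low}) is the second line of the following table of minimax rates. The two lines refer to the same class of diffusions.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
Data & Volatility & Drift\\ \hline
$n$ daily values \cite{GHR} & $n^{-s/(2s+3)}$ & $n^{-(s-1)/(2s+3)}$\\
$n$ daily suprema, and nothing else & $n^{-s/(2s+3)}$ & $n^{-(s-1)/(2s+1)}$
\end{tabular}
\end{center}
The gain has a simple cause. The density of a daily value is the speed density, whereas the density of a supremum is the scale density times a smoother function. The drift involves the derivative of the scale density, but not that of the speed density. Lastly, Theorem \ref{th:risk} shows that two risk measures related to heat waves can be estimated at an almost parametric rate with no parametric model.

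The proof of the upper bounds uses runs of days spent below a level. Their probabilities are exponential sums, whose leading terms give the scale function and two eigenfunctions of the hidden process. We extract these terms by a version of Prony's method; its super-exponential accuracy on Sturm--Liouville spectra is studied in \cite{KBG}. The passage from eigenfunctions to coefficients is the idea of \cite{HST,GHR}. This gives the rates up to a factor $\exp(C\log^{1/3}n)$, which a second argument removes. The lower bounds rest on the splitting technique of \cite{Num}.

Section \ref{sec:pb} describes the model and the estimator. Identifiability and the minimax rates are proved in Section \ref{sec:tools}, and risk measures are treated in Section \ref{sec:risk}. Two lemmas on exponential sums are proved in the Appendix.

\section{Estimation Problem}\label{sec:pb}

Let $X$ be a regular diffusion without killing on an interval. We assume that it has an invariant probability $m$ and that $X_0\sim m$. Then $m$ is a speed measure of $X$, and we normalise the scale function $p$ so that the generator is $\frac{\mathrm d}{\mathrm dm}\frac{\mathrm d}{\mathrm dp}$. The unit of time is one day, and the observations are
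\[S_i=\sup_{i-1\leq t\leq i}X_t,\qquad i=1,\dots,n,\qquad n\geq3.\]

For the rates, we use the model of \cite{GHR}. The process solves $\mathrm dX_t=b(X_t)\dd t+\sigma(X_t)\dd B_t$ on $[0,1]$, with instantaneous reflection at both ends, and $\theta=(\sigma,b)$ belongs to
\[\Theta=\left\{(\sigma,b):\ \|\sigma\|_{H^s}\leq C_0,\ \|b\|_{H^{s-1}}\leq C_0,\ \inf\sigma\geq c_0\right\}.\]
Here $H^s$ is the $L^2$-Sobolev space, $s>3/2$ and $0<c_0<C_0$. The density $m'$ of $m$ is proportional to $\sigma^{-2}\exp(\int_0^\cdot 2b/\sigma^2)$, and
\begin{equation}\label{eq:coef}
\sigma^2=\frac{2}{m'p'},\qquad b=-\frac{p''}{m'(p')^2}.
\end{equation}
Thus $m'$ and $p'$ are bounded in $H^s$ and bounded away from $0$, uniformly on $\Theta$. Suprema very close to $0$ are extremely rare, so we measure errors on $I=[\alpha,1]$, for an arbitrary fixed $\alpha\in\,]0,1[$.

For $k\geq1$, $j\geq0$ and $a\in[0,1]$, let
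\begin{align*}
F_{k,j,1}(a)&=\P\left(S_1,\dots,S_k<a,\ \ S_{k+1},\dots,S_{k+j}<1\right),\\
F_{k,j,2}(a)&=\P\left(S_1,\dots,S_k<a,\ \ S_{k+j+1}<1\right).
\end{align*}
We write $\bk=(k,j,q)$, $|\bk|=k+j$ and $F_k=F_{k,0,1}$. If $|\bk|\leq n/2$, let $\widehat F_\bk(a)$ be the frequency of the corresponding event among the $n-|\bk|$ windows of $|\bk|+1$ consecutive observations. Otherwise let $\widehat F_\bk=0$. Denote by $[f]_r$, $r\geq0$, the coefficients of $f$ in the orthonormal cosine basis of $L^2(0,1)$, and set
\[h_1=n^{-\frac1{2s+1}},\qquad h_2=n^{-\frac1{2s+3}},\qquad
w_r=\frac{h_1}{(1+h_1r)^2}+\frac{h_2}{(1+h_2r)^2}+\frac1{(1+r)\log^2(2+r)}.\]
The least squares criterion is
\[Q_n(\theta)=n\sum_{\bk}4^{-|\bk|}\sum_{r\geq0}w_r(1+r)^2\left[F^\theta_\bk-\widehat F_\bk\right]_r^2.\]
The estimator $\widehat\theta_n=(\widehat\sigma_n,\widehat b_n)$ is any measurable element of $\Theta$ such that
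\begin{equation}\label{eq:est}
Q_n(\widehat\theta_n)\leq\inf_{\Theta}Q_n+1.
\end{equation}
It exists because $Q_n$ is a squared distance in a separable Hilbert space, so the infimum may be taken over a fixed countable set. It does not depend on $\alpha$.

\paragraph{Conventions.}
The positive constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $\Theta$ and $\alpha$. ``Bounded'' means uniformly on $\Theta$. We write
\[\Lambda_n=\exp\left(C\log^{1/3}n\right),\qquad \omega_n=C\exp\left(-c\log^{2/3}n\right),\]
with constants that may change from line to line. Note that $\Lambda_n\omega_n\lesssim1$.

We use freely the interpolation inequalities between Sobolev norms, and the stability of $H^r$, $r>1/2$, under products and smooth functions. Moreover, if an increasing map is bounded in $H^r$, $r>2$, with derivative at least $c$, then its inverse has the same properties, and composition with either map is bounded on $H^{r'}$ for $0\leq r'\leq r$. This follows from the case $r'\leq1$ by the chain rule and induction.

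\section{Theoretical Tools}\label{sec:tools}

\subsection{Cdf of the supremum}

The first result needs neither smoothness nor a compact state space. It applies to the OU process, and to diffusions with skew or sticky points.

\begin{theorem}[Identifiability]\label{th:id}
The law of a stationary regular diffusion is determined by the functions $F_k(a)=\P(S_1,\dots,S_k<a)$, $k\geq1$. More precisely, for each interior point $a$ of the state space, there is a unique finite measure $\varsigma_a$ on $]0,1]$ such that $F_k(a)=\int\kappa^k\varsigma_a(\mathrm d\kappa)$ for all $k\geq1$. If $M(a)$ is its mass and $G(a)=\int(1-\log\kappa)^{-1}\varsigma_a(\mathrm d\kappa)$, then
\[m(]-\infty,a[)=M(a),\qquad \mathrm dp=\frac{\mathrm dG}{(M-G)^2}.\]
\end{theorem}

\begin{proof}
The interior of the state space is that of $\{0<F_1<1\}$. Let $T_a$ be the hitting time of $a$. The semigroup of $X$ killed at $T_a$ is a strongly continuous semigroup of self-adjoint contractions on $L^2(]-\infty,a[,m)$. By the spectral theorem,
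\[\P(X_0<a,\ T_a>t)=\int_{]0,1]}\kappa^t\,\varsigma_a(\mathrm d\kappa),\qquad t\geq0,\]
for a measure $\varsigma_a$ of mass $m(]-\infty,a[)$. The numbers $F_k(a)$ are the moments of $\kappa\,\varsigma_a(\mathrm d\kappa)$, so they determine $\varsigma_a$. Also, $G(a)=\int_0^\infty e^{-t}\,\P(X_0<a,T_a>t)\dd t$.

Let $\psi$ be the increasing function such that $\E_x e^{-T_y}=\psi(x)/\psi(y)$ for $x\leq y$. The $1$-resolvent of the killed process has density $\psi(x)\psi(x')\int_{x\vee x'}^a\psi^{-2}\dd p$ with respect to $m$ (see \cite[Chapter II]{BS}). Integrating in $x$ and $x'$, we get
\[G(a)=\int_{y<a}\left(\int_{x<y}\E_xe^{-T_y}\,m(\mathrm dx)\right)^2\mathrm dp(y)=\int_{y<a}\left(M(y)-G(y)\right)^2\mathrm dp(y).\]
The inner integral is positive, which gives the formula for $\mathrm dp$. The limits of $M$ at the endpoints give the possible atoms of $m$ there. Finally, $p$ and $m$ determine the law of $X$.
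\end{proof}

\begin{remark}
The law of one supremum, which is used in \cite{BDGMR}, cannot suffice in this generality. If $X$ is a stationary OU process, then $t\mapsto F_1^{-1}\circ F_2(X_{2t})$ is a stationary regular diffusion with the same $F_1$ and twice the spectral gap.
\end{remark}

\subsection{Regularity and spectral expansion}

The formula of Theorem \ref{th:id} involves a full moment problem and is very unstable. We now look for formulas which use only the top of the spectrum.

From now on $\theta\in\Theta$. Take $p(0)=0$ and let $\ell=p(1)$. The process $p(X)$ lives on $[0,\ell]$, and its generator is $Lv=v''/\rho$ with Neumann conditions, where $\rho=(m'/p')\circ p^{-1}$. The probability density $\rho$ is bounded in $H^s$, and both $\rho$ and $\ell$ lie in $[c,C]$.

Let $L_y$ be the same operator on $[0,y]$, with a Neumann condition at $0$ and a Dirichlet condition at $y$. It is self-adjoint for $\langle u,v\rangle_y=\int_0^yuv\rho$. The Markov property gives $F_\bk=f_\bk\circ p$, where
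\[f_{k,j,q}(y)=\langle1,e^{kL_y}v_{j,q}\rangle_y,\qquad v_{j,1}=e^{jL_\ell}1,\qquad v_{j,2}=e^{jL}v_{1,1}.\]
Let $\lambda_1(y)<\lambda_2(y)<\cdots$ be the eigenvalues of $-L_y$, with orthonormal eigenfunctions $e_i$. We set
\[\kappa_i=e^{-\lambda_i},\qquad d_i[v]=\langle1,e_i\rangle_y\langle e_i,v\rangle_y,\qquad\gamma_i=d_i[1].\]
These are functions of $y$. We have $\gamma_i\geq0$, $\sum_i\gamma_i\leq1$ and
\begin{equation}\label{eq:exp}
f_{k,j,q}=\sum_{i\geq1}d_i[v_{j,q}]\,\kappa_i^k,\qquad f_k:=f_{k,0,1}=\sum_{i\geq1}\gamma_i\kappa_i^k.
\end{equation}

\begin{proposition}\label{pr:reg}
The functions $f_\bk$ are bounded in $H^{s+2}(0,\ell)$, uniformly in $\bk$. Moreover,
\begin{equation}\label{eq:f2}
f_k'\geq k(\lambda_1\gamma_1)^2\kappa_1^k,\qquad f_k''=2\rho g_k+\bar g_k,\qquad g_k=\sum_{i\geq1}\lambda_i\gamma_i\kappa_i^k,
\end{equation}
where $g_k$ and $\bar g_k$ are bounded in $H^{s+1}(0,\ell)$.
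\end{proposition}

\begin{proof}
Let $\Sigma$ be the closed sector $\{|\arg z|\leq3\pi/4\}$. For $z\in\Sigma$, let $\psi_z$ solve $\psi''=z\rho\psi$ with $\psi(0)=1$, $\psi'(0)=0$. It does not vanish, because each $L_y$ has negative spectrum. Put $u_{z,y}=\psi_z/\psi_z(y)$ on $[0,y]$. Then $u_{z,y}=1-z(z-L_y)^{-1}1$. Since $|\lambda/(z+\lambda)|\leq\sqrt2$ for $\lambda>0$, this function has norm at most $\sqrt2$ in $L^2(\rho)$. From $u_{z,y}'(x)=z\int_0^xu_{z,y}\rho$, we deduce
\begin{equation}\label{eq:u}
|u_{z,y}'|\leq\sqrt2\,|z|,\qquad|u_{z,y}|\lesssim1+|z|.
\end{equation}
Let $J_v(z,y)=\int_0^yu_{z,y}v\rho$ and $J=J_1$. Then $|J_v|\leq\sqrt2\|v\|_\infty$, $\psi_z'/\psi_z=zJ$ and
\begin{equation}\label{eq:ric}
\partial_yJ_v=\rho v-zJJ_v.
\end{equation}
Suppose that $v$ is bounded in $H^s$. Equation \eqref{eq:ric} first bounds $J$ and $J_v$ in $H^1$. It then turns bounds in $H^r$, $r\geq1$, into bounds in $H^{\min(r,s)+1}$. Hence the norms of $J$ and $J_v$ in $H^{s+1}(0,\ell)$ are at most $C(1+|z|)^C$.

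The $v_{j,q}$ are indeed bounded in $H^s$, uniformly in $j$. For $j\geq1$, each power of the generator ($L_\ell$ or $L$) applied to $v_{j,q}$ is bounded in $L^2$, and we iterate $v''=\rho Lv$. For $j=0$, we have $v_{0,1}=1$ and $v_{0,2}=v_{1,1}$.

The kernel of $(z-L_y)^{-1}$ with respect to $\rho(x')\dd x'$ is
\begin{equation}\label{eq:green}
\Gcal_{z,y}(x,x')=\int_{x\vee x'}^yu_{z,y'}(x)\,u_{z,y'}(x')\dd y',
\end{equation}
so $\langle1,(z-L_y)^{-1}v\rangle_y=\int_0^yJJ_v$. Write $\Ical_t[\Phi]=\frac1{2\pi\mathrm i}\int_{\partial\Sigma}e^{tz}\Phi(z)\dd z$, with $\partial\Sigma$ oriented upwards. As $e^{tL_y}=\Ical_t[(z-L_y)^{-1}]$, we obtain
\begin{equation}\label{eq:f1}
f_{k,j,q}'=\Ical_k\left[JJ_{v_{j,q}}\right].
\end{equation}
The first claim follows, since $|e^{kz}|\leq e^{-|z|/\sqrt2}$ on $\partial\Sigma$. By \eqref{eq:ric}, $f_k''=2\rho\,\Ical_k[J]-2\,\Ical_k[zJ^3]$, and both integrals are bounded in $H^{s+1}$. Finally, $J=\sum_i\lambda_i\gamma_i/(z+\lambda_i)$, uniformly on $\Sigma$. Therefore $\Ical_k[J]=g_k$, and
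\[f_k'=\sum_{i,i'}\lambda_i\gamma_i\lambda_{i'}\gamma_{i'}\int_0^ke^{-\lambda_it-\lambda_{i'}(k-t)}\dd t\geq k(\lambda_1\gamma_1)^2\kappa_1^k.\qedhere\]
\end{proof}

Two eigenfunctions will be needed. Let $\nu_1=\lambda_1(\ell)$, and let $\varphi_1$ be the orthogonal projection of $1$ on the corresponding eigenspace of $-L_\ell$. Let $\nu_2$ be the smallest positive eigenvalue of $-L$, and let $\varphi_2$ be the projection of $v_{1,1}$ on its eigenspace. Thus
\begin{equation}\label{eq:phi}
\varphi_q''=-\nu_q\rho\varphi_q,\qquad\varphi_q'(0)=0,\qquad\varphi_1(\ell)=\varphi_2'(\ell)=0.
\end{equation}

\begin{proposition}\label{pr:spec}
On the interval $[y_0,\ell]$, where $y_0=p(\alpha/2)$, we have
\begin{equation}\label{eq:key}
\left(\frac1{\lambda_1}\right)'=\gamma_1,\qquad\varphi_q=\left(1-\frac{\nu_q}{\lambda_1}\right)\frac{d_1[\varphi_q]}{\gamma_1}\quad(q=1,2).
\end{equation}
On the same interval, the following bounds hold.
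\begin{enumerate}
\item[(i)] $ci^2\leq\lambda_i\leq Ci^2$, and the $i$-th positive eigenvalue of $-L$ satisfies the same inequalities.
\item[(ii)] $\|\kappa_i\|_{C^1}\leq Ce^{-ci^2}$, and $\|d_i[v]\|_{C^1}\leq Ce^{Ci}\|v\|_{L^2}$ for continuous $v$.
\item[(iii)] The functions $\gamma_1$, $d_1[\varphi_1]$, $d_1[\varphi_2]$, $\varphi_1^2+\varphi_2^2$ and $\lambda_2-\lambda_1$ are at least $c$. So is the gap between the first two positive eigenvalues of $-L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Point (i) follows from the min-max principle. Let $\chi(x,\lambda)$ solve $\chi''=-\lambda\rho\chi$ with $\chi(0)=1$, $\chi'(0)=0$. The eigenvalues are the zeros of $\chi(y,\cdot)$. We have $(\chi'\partial_\lambda\chi-\chi\partial_\lambda\chi')'=\rho\chi^2$ and $\chi'(y)=-\lambda\int_0^y\chi\rho$. The implicit function theorem gives
\[\lambda_i'=-\frac{\chi'(y,\lambda_i)^2}{\int_0^y\chi^2\rho}=-\lambda_i^2\gamma_i,\]
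where the first equality is the classical boundary variation formula \cite{KZ}. This proves the first identity in \eqref{eq:key} and the bound on $\kappa_i$. Green's formula gives
\[(\lambda_1-\nu_q)\langle e_1,\varphi_q\rangle_y=-e_1'(y)\varphi_q(y)=\lambda_1\langle1,e_1\rangle_y\,\varphi_q(y),\]
which is the second identity.

Next, $d_i[v]=\int_0^y\chi\rho\int_0^y\chi v\rho\,/\int_0^y\chi^2\rho$, taken at $\lambda=\lambda_i(y)$. The Volterra series for $\chi$ gives $|\chi|+|\partial_\lambda\chi|\leq Ce^{Ci}$, and $\chi\geq1/2$ on $[0,c/i]$. So the denominator is at least $c/i$. Differentiation in $y$ produces no boundary term, and $|\lambda_i'|\leq Ci^4$. This proves (ii).

The quantities in (iii) are positive for every positive continuous $\rho$. Indeed, the eigenvalues are simple, $e_1$ can be taken positive and decreasing on $[0,y[$, and $\varphi_1>0$ on $[0,\ell[$. The eigenfunction of $-L$ for $\nu_2$ is centred and can be taken strictly decreasing. It therefore has a positive scalar product with each non-increasing, non-constant continuous function. This applies to $v_{1,1}$, the probability of not reaching $\ell$ in one day, and to $e_1$ extended by $0$. Hence $d_1[\varphi_2]>0$ and $\varphi_2(\ell)<0$. All these quantities are continuous functions of $(\ell,y/\ell,\rho(\ell\,\cdot))\in\mathbb R^2\times C([0,1])$. By the Arzel\`a--Ascoli theorem, this triple stays in a compact set on which $\ell,y,\rho\geq c$. This proves (iii).
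\end{proof}

\subsection{Mixing property}

Fix the true parameter $\theta$. A tilde marks the objects attached to $\tilde\theta=\widehat\theta_n$, and $\Delta g=g-\tilde g$. For a function $f$ on an interval of length in $[c,C]$ and $0<h\leq1$, let
\[\|f\|_{(h)}=\inf_{g\in H^1}\left(h^{-1}\|f-g\|_{L^2}+\|g\|_{H^1}\right).\]
A linear map that is bounded on $L^2$ and on $H^1$ is bounded for this norm, uniformly in $h$. This covers restrictions, products with Lipschitz functions and bi-Lipschitz changes of variable. By extending functions to $\mathbb R$ and cutting the frequencies at $1/h$, we also get
\begin{equation}\label{eq:K}
\|f\|_{H^1}\lesssim\|f\|_{(h)}+h^{r-1}\|f\|_{H^r},\qquad r\in\{s+1,s+2\}.
\end{equation}

\begin{proposition}\label{pr:mix}
There is a random variable $Z\geq1$ with $\E Z^2\leq C$ such that, for all $\bk$,
\[\|\Delta F_\bk\|_\infty\lesssim2^{|\bk|}\delta_0,\qquad\|\Delta F_\bk\|_{H^1}\lesssim2^{|\bk|}\delta_1,\qquad\|\Delta F_\bk\|_{(h_2)}\lesssim2^{|\bk|}\delta_2,\]
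where $\delta_0=Zn^{-1/2}\log^{3/2}n$, $\delta_1=Zh_1^s$ and $\delta_2=Zh_2^{s+1}$. These numbers satisfy $\delta_0\lesssim\delta_2\leq\delta_1$.
\end{proposition}

\begin{proof}
The spectral gap $\nu_2$ is at least $c$. By the Markov property, functionals of two pieces of path separated by a time $t$ have correlation at most $e^{-ct}$. The $r$-th cosine coefficient of $a\mapsto\mathbf 1_{x<a}$ is $O(1/(1+r))$, uniformly in $x$. Hence
\[\E\left[\widehat F_\bk-F_\bk\right]_r^2\lesssim\frac{|\bk|}{n(1+r)^2}\]
for $|\bk|\leq n/2$, and this bound is immediate for $|\bk|>n/2$. Since $\sum_rw_r\leq C$, we get $\E Q_n(\theta)\leq C$. By \eqref{eq:est},
\[Z^2:=1+n\sum_\bk4^{-|\bk|}\sum_rw_r(1+r)^2[\Delta F_\bk]_r^2\leq4Q_n(\theta)+3.\]
Truncating the cosine series at $1/h$ shows that $\|f\|_{(h)}^2\lesssim\sum_r(1+r)^2(1+hr)^{-2}[f]_r^2$. Thus $\|\Delta F_\bk\|_{(h_i)}\lesssim2^{|\bk|}Z(nh_i)^{-1/2}=2^{|\bk|}\delta_i$ for $i=1,2$. As $F_\bk=f_\bk\circ p$ is bounded in $H^{s+1}$, the $H^1$ bound follows from \eqref{eq:K}. Finally, by the Cauchy--Schwarz inequality,
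\[\|f\|_\infty\lesssim\sum_r|[f]_r|\lesssim\log^{3/2}n\,\Big(\sum_{r\leq n}w_r(1+r)^2[f]_r^2\Big)^{1/2}+n^{-1/2}\|f\|_{H^1}.\qedhere\]
\end{proof}

\subsection{Rates of the estimation}

\begin{theorem}[Upper bounds]\label{th:up}
The estimator \eqref{eq:est} satisfies
\[\sup_{\theta\in\Theta}\left(\E_\theta\|\widehat\sigma_n^2-\sigma^2\|_{L^2(I)}^2\right)^{1/2}\lesssim n^{-\frac s{2s+3}},\qquad
\sup_{\theta\in\Theta}\left(\E_\theta\|\widehat b_n-b\|_{L^2(I)}^2\right)^{1/2}\lesssim n^{-\frac{s-1}{2s+1}}.\]
\end{theorem}

Given Proposition \ref{pr:mix}, the argument is deterministic. It uses two lemmas. The first one recovers the terms of \eqref{eq:key}, in any parametrisation of the level.

\begin{lemma}\label{le:rec}
Let $U$ be a compact interval of length in $[c,C]$, and let $\B$ be $C(U)$ or $H^1(U)$. Let $\tau:U\to[y_0,\ell]$ and $\tilde\tau:U\to[\tilde y_0,\tilde\ell]$ be bounded in $C^1$ and send the right end of $U$ to $\ell$ and $\tilde\ell$. Suppose that $\delta\geq1/n$ and $\|\Delta(f_\bk\circ\tau)\|_\B\lesssim2^{|\bk|}\delta$ for all $\bk$. Then, for $q=1,2$,
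\[\|\Delta(\lambda_1\circ\tau)\|_\B+\|\Delta(\gamma_1\circ\tau)\|_\B+\|\Delta(\varphi_q\circ\tau)\|_\B+|\Delta\nu_q|\leq\Lambda_n\delta.\]
\end{lemma}

\begin{proof}
We omit the compositions with $\tau$ and $\tilde\tau$. We use Lemma \ref{le:prony} of the Appendix, whose assumptions follow each time from Proposition \ref{pr:spec}. Part (a), applied to $(f_k)_{k\geq1}$, bounds $\Delta\kappa_1$ and $\Delta\gamma_1$, hence also $\Delta\lambda_1$, by $\Lambda_n\delta$. Part (b), applied to $(f_{k,j,q})_{k\geq1}$, then gives
\[\|\Delta(d_1[v_{j,q}])\|_\B\leq2^j\Lambda_n\delta.\]
Now expand $v_{j,1}$ in the eigenbasis of $L_\ell$, and $v_{j,2}$ in that of $L$. The component of $v_{j,2}$ on the constants is $f_1(\ell)$, and $|\Delta(f_1(\ell))|\lesssim\delta$. The two sequences
\[\left(d_1[v_{j,1}]\right)_{j\geq1}\qquad\text{and}\qquad\left(d_1[v_{j,2}]-f_1(\ell)\gamma_1\right)_{j\geq1}\]
are thus exponential sums in $j$, with coefficients bounded in $\B$ and leading terms $d_1[\varphi_q]e^{-j\nu_q}$. Part (a) bounds $\Delta\nu_q$ and $\Delta(d_1[\varphi_q])$ by $\Lambda_n\delta$. We conclude with \eqref{eq:key}.
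\end{proof}

The functions $F_\bk$ lie only in $H^{s+1}$, because of the unknown map $p$. We regain one derivative by using $F_1$ itself as a coordinate. Let
\[R=F_1-F_1(1)\ \text{ on }[\alpha/2,1],\qquad Y=\left(f_1-f_1(\ell)\right)^{-1}\ \text{ on }R([\alpha/2,1]),\qquad g^*=g\circ Y.\]
By \eqref{eq:f2}, $f_1'\geq c$ on $[y_0,\ell]$. So $R',Y'\geq c$, the map $R$ is bounded in $H^{s+1}$, and $Y$ and the $f_\bk^*$ are bounded in $H^{s+2}$. The function $\mu=\rho^*Y'$ is bounded in $H^s$, and
\begin{equation}\label{eq:back}
p=Y\circ R,\qquad m'=(\mu\circ R)R',\qquad F_\bk=f_\bk^*\circ R.
\end{equation}
Let $U=R(I)=[R(\alpha),0]$, and let $H^{-1}(U)$ be the dual of $H_0^1(U)$. The norm of a function in $H^{-1}(U)$ is equivalent to the $L^2$ norm of its centred primitive. Multiplication by a Lipschitz function is bounded on this space.

\begin{lemma}\label{le:weak}
If $\delta_0$ is below a small enough constant, then $U\subset\tilde R([\alpha/2,1])$ and, on $U$,
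\[\|\Delta f_\bk^*\|_{H^1}\lesssim2^{|\bk|}\delta_2,\qquad\|\Delta Y'\|_{L^2}+\|\Delta\mu\|_{H^{-1}}\leq\Lambda_n\delta_2.\]
\end{lemma}

\begin{proof}
The inclusion follows from $\|\Delta R\|_\infty\lesssim\delta_0$ and $\tilde R'\geq c$. On $I$, we have
\[(\Delta f_\bk^*)\circ R=\Delta F_\bk-\Delta R\int_0^1(\tilde f_\bk^*)'(\tilde R+t\Delta R)\dd t.\]
The integral is bounded in $C^1$, and $\|\Delta R\|_{(h_2)}\lesssim\delta_2+\delta_0$. Hence $\|\Delta f_\bk^*\|_{(h_2)}\lesssim2^{|\bk|}\delta_2$. Inequality \eqref{eq:K} with $r=s+2$ gives the first bound.

We may then apply Lemma \ref{le:rec} with $\tau=Y$ and $\B=H^1(U)$. By \eqref{eq:key}, $Y'=(1/\lambda_1^*)'/\gamma_1^*$, which gives the bound on $\Delta Y'$. The functions $V_q=(\varphi_q^*)'/(\nu_qY')$ therefore satisfy $\|\Delta V_q\|_{L^2}\leq\Lambda_n\delta_2$. By \eqref{eq:phi}, $V_q'=-\mu\varphi_q^*$, so that
\[\varphi_q^*\,\Delta\mu=-(\Delta V_q)'-\tilde\mu\,\Delta\varphi_q^*\]
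has norm at most $\Lambda_n\delta_2$ in $H^{-1}$. It remains to multiply by $\varphi_q^*/((\varphi_1^*)^2+(\varphi_2^*)^2)$, which is bounded in $C^1$, and to sum over $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
It is enough to show that
\begin{equation}\label{eq:goal}
\|\Delta(\sigma^2)\|_{L^2(I)}\lesssim Zh_2^s,\qquad\|\Delta b\|_{L^2(I)}\lesssim Zh_1^{s-1}.
\end{equation}
Since $s/(2s+3)>(s-1)/(2s+1)$, we have $\Lambda_nh_2^s\lesssim h_1^{s-1}$. The left-hand sides in \eqref{eq:goal} are bounded, so we may assume that $n$ is large and $Z\leq h_2^{-s}$. Then $\delta_0\lesssim\delta_2\leq h_2$ and Lemma \ref{le:weak} applies. In Steps 1 and 2, all norms are taken on $U$.

\emph{Step 1: a local equation for $\mu$.} We have $Y''=-(f_1'')^*(Y')^3$. Together with \eqref{eq:f2}, this gives
\[(f_k^*)''=A\mu+B,\qquad A=2Y'\left(g_k^*-g_1^*(f_k^*)'\right),\qquad B=(Y')^2\left(\bar g_k^*-\bar g_1^*(f_k^*)'\right).\]
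The functions $A$ and $B$ are bounded in $H^{s+1}$, so they have one more derivative than $\mu$. Moreover, $g_k\leq g_1\kappa_1^{k-1}$ and $(f_k^*)'\geq ck(\kappa_1^*)^k$. Hence
\[A\leq2Y'g_1^*(\kappa_1^*)^{k-1}(1-ck\kappa_1^*).\]
As $Y'$, $g_1^*$ and $\kappa_1^*$ are at least $c$, we can fix $k$, depending only on $\Theta$ and $\alpha$, such that $|A|\geq c$.

\emph{Step 2: removal of the factor $\Lambda_n$.} By Lemma \ref{le:weak} and interpolation,
\[\|\Delta(f_k^*)''\|_{L^2}\lesssim\delta_2^{s/(s+1)},\qquad\|\Delta\mu\|_{L^2}+\|\Delta Y''\|_{L^2}\leq\Lambda_n\delta_2^{s/(s+1)}.\]
Lemma \ref{le:log} of the Appendix, applied to \eqref{eq:exp} at each point of $U$, gives $|\Delta g_1^*|+|\Delta g_k^*|\leq\omega_n$. Since $\delta_2\leq h_2$, it follows that $\|\Delta A\|_{L^2}\leq\omega_n$. The identity $B=(f_k^*)''-A\mu$ then gives $\|\Delta B\|_{L^2}\leq\omega_n$. Interpolating with $H^{s+1}$, we get $\|\Delta A\|_{H^s}+\|\Delta B\|_{H^s}\leq\omega_n$. Now consider
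\[W=\tilde\mu\,\Delta A+\Delta B=\Delta(f_k^*)''-A\,\Delta\mu.\]
The first expression shows that $\|W\|_{H^s}\leq\omega_n$, and the second that $\|W\|_{H^{-1}}\leq\Lambda_n\delta_2$. Consequently,
\[\|W\|_{L^2}\lesssim\|W\|_{H^{-1}}^{s/(s+1)}\|W\|_{H^s}^{1/(s+1)}\leq\Lambda_n\omega_n\,\delta_2^{s/(s+1)}\lesssim\delta_2^{s/(s+1)}.\]
Since $|A|\geq c$, we conclude that $\|\Delta\mu\|_{L^2}\lesssim\delta_2^{s/(s+1)}\leq Zh_2^s$.

\emph{Step 3: return to the coefficients.} For $g\in\{\mu,Y',Y''\}$, the function $\tilde g$ is bounded in $H^s\subset C^1$. Hence $\|\Delta(g\circ R)\|_{L^2(I)}\lesssim\|\Delta g\|_{L^2(U)}+\delta_0$. By Proposition \ref{pr:mix} and interpolation,
\[\|\Delta R'\|_{L^2(I)}\lesssim\delta_1\leq Zh_2^s,\qquad\|\Delta R''\|_{L^2(I)}\lesssim\delta_1^{(s-1)/s}\leq Zh_1^{s-1}.\]
From \eqref{eq:back} and $p''=(Y''\circ R)(R')^2+(Y'\circ R)R''$, we obtain
\[\|\Delta m'\|_{L^2(I)}+\|\Delta p'\|_{L^2(I)}\lesssim Zh_2^s,\qquad\|\Delta p''\|_{L^2(I)}\lesssim Z\Lambda_nh_2^s+Zh_1^{s-1}\lesssim Zh_1^{s-1}.\]
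As $p''$ is bounded, \eqref{eq:goal} follows from \eqref{eq:coef}.
\end{proof}

\subsection{Optimality of the rates}

In view of Section \ref{sec:risk}, we also consider the function $\mathsf M(a)=\P(X_0>a)$.

\begin{theorem}[Lower bounds]\label{th:low}
For $g\in\{\sigma^2,b,\mathsf M\}$, let $\mathcal R_n(g)=\inf_{\widehat g}\sup_{\theta\in\Theta}(\E_\theta\|\widehat g-g\|_{L^2(I)}^2)^{1/2}$, where the infimum is over all estimators based on $S_1,\dots,S_n$. Then
\[\mathcal R_n(\sigma^2)\gtrsim n^{-\frac s{2s+3}},\qquad\mathcal R_n(b)\gtrsim n^{-\frac{s-1}{2s+1}},\qquad\mathcal R_n(\mathsf M)\gtrsim n^{-\frac{s+1}{2s+3}}.\]
\end{theorem}

We perturb a reflected Brownian motion with constant volatility in $]c_0,C_0[$. We take this constant to be $\sqrt2$; another value only changes the length of a day in what follows. So the base model, marked by a superscript $0$, has $m'=p'=1$.

Fix a smooth function $\phi\neq0$ with compact support in $]0,1[$, and a small $\varepsilon>0$. For an integer $N\geq8$, $h=(1-\alpha)/N$ and $\zeta\in\{0,1\}^N$, let
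\[\xi(x)=\varepsilon h^{s+1}\sum_{i=1}^N\zeta_i\,\phi\left(\frac{x-\alpha}h-i+1\right).\]
Then $\|\xi\|_{H^{s+1}}\lesssim\varepsilon$. We use two families, each with its own size $\eta$:
\begin{align*}
\text{(V)}\quad&p'=1,\ \ m'=1+\xi',&&\sigma^2=2/(1+\xi'),\ \ b=0,&&\eta=\varepsilon h^{s+1};\\
\text{(D)}\quad&p'=m'=1+\xi',&&\sigma^2=2/(1+\xi')^2,\ \ b=-\xi''/(1+\xi')^3,&&\eta=\varepsilon h^s.
\end{align*}
Both lie in $\Theta$ for small $\varepsilon$. They are a time change and a space change of the base model. Similar alternatives are used in \cite{NV} for exit data.

Define the kernel $K$ by
\[\P_x(X_1\in\mathrm dx',\ S_1\in\mathrm da)=K(x,x',a)\,m'(x')\dd x'\,\left(\mathrm da+\mathrm{Dirac}_1(\mathrm da)\right).\]
It vanishes if $a<x\vee x'$. For $a<1$, the inversion of \eqref{eq:green} gives the classical formula (see \cite{CFS})
\[K(x,x',a)=\mathsf k(p(x),p(x'),p(a))\,p'(a),\qquad\mathsf k(x,x',y)=\Ical_1\left[u_{z,y}(x)u_{z,y}(x')\right].\]
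Here $\ell=1$. The reflected and killed resolvent kernels differ by $u_{z,1}(x)u_{z,1}(x')/u_{z,1}'(1)$. So $K(x,x',1)=\mathsf k_\partial(p(x),p(x'))$, where $\mathsf k_\partial$ is obtained by applying $\Ical_1$ to this difference, along the shifted contour $1+\partial\Sigma$.

\begin{lemma}\label{le:ker}
The function $\mathsf k^0$ is smooth on $\mathcal D=\{0\leq x,x'\leq a,\ \alpha\leq a\leq1\}$, where it satisfies $\mathsf k^0\geq c(2a-x-x')$. The function $\mathsf k^0_\partial$ is smooth and at least $c$ on $[0,1]^2$. In both families, $|K-K^0|\lesssim\eta K^0$.
\end{lemma}

\begin{proof}
Smoothness follows from $u^0_{z,a}(x)=\cosh(\sqrt z\,x)/\cosh(\sqrt z\,a)$, whose derivatives for $x\leq a$ grow at most polynomially in $z\in\Sigma$. This function is the Laplace transform of $T_a$ under $\P_x^0$. Thus $\mathsf k^0(x,x',a)$ is the density at time $1$ of a sum of two independent hitting times of $a$, started from $x$ and $x'$.

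The density of $T_a$, as a function of $(t,x)$, is a positive solution of the heat equation which vanishes at $x=a$. By scaling in $a$ and Hopf's boundary lemma, it is at least $c(a-x)$ for $t\in[1/2,1]$. As $\P^0_{x'}(T_a\leq1/2)\geq c$, we get $\mathsf k^0\geq c(a-x)$. The stated bound follows by symmetry. Next, $\P^0_x(T_1\leq1/2)\geq c$, and the reflected transition density is at least $c$ for $t\in[1/2,1]$. So $\mathsf k_\partial^0\geq c$.

For $a<\alpha$, we have $K=K^0$. It remains to treat $a\geq\alpha$. Note that $\mathsf k(a,a,a)=\Ical_1[1]=0$ in every model.

\emph{Family (D).} Here $\rho=1$, so $\mathsf k=\mathsf k^0$ and $\mathsf k_\partial=\mathsf k^0_\partial$. By Taylor's formula, $\mathsf k^0=(a-x)\mathsf k_1+(a-x')\mathsf k_2$ on $\mathcal D$, with $\mathsf k_1,\mathsf k_2$ Lipschitz. The map $p$ preserves $\mathcal D$, and $p'=1+O(\eta)$. Hence $|K-K^0|\lesssim\eta(2a-x-x')$ for $a<1$, and $|K-K^0|\lesssim\eta$ for $a=1$.

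\emph{Family (V).} Let $u=u_{z,a}$ and $v=u-u^0$. Then $v''=zv+z\xi'u$ and $v'(0)=v(a)=0$, so that
\[v(x)=-z\int_0^a\Gcal^0_{z,a}(x,x')u(x')\xi'(x')\dd x',\qquad v'(x)=z\int_0^x(v+u\xi').\]
We integrate $\xi'$ by parts in both formulas, and use \eqref{eq:u}, \eqref{eq:green} and $\|\xi\|_\infty\lesssim\eta$. This gives $|v|+|v'|\lesssim\eta(1+|z|)^C$. So the gradient of $\mathsf k-\mathsf k^0$ in $(x,x')$ is $O(\eta)$. This difference vanishes at $x=x'=a$, and is therefore $O(\eta(2a-x-x'))$.

For $\mathsf k_\partial$, recall that $u'_{z,1}(1)=z\sum_i\lambda_i\gamma_i/(z+\lambda_i)$. The terms of the sum lie in a cone of angle $3\pi/4$, so the modulus of the sum is at least $\cos(3\pi/8)$ times that of its first term. Hence $|u'_{z,1}(1)|\geq c$ on $1+\partial\Sigma$. The bounds on $v$ and $v'$ then give $|\mathsf k_\partial-\mathsf k^0_\partial|\lesssim\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
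\emph{Step 1: regeneration.} Let $\vartheta=\frac13\min\mathsf k^0_\partial$. For small $\varepsilon$, we have $K(x,x',1)\geq2\vartheta$ in all the models. When $S_i=1$, replace it by a symbol $\star$ with probability $\vartheta/K(X_{i-1},X_i,1)$, independently over $i$ given the path. Whatever the past, day $i$ then receives a $\star$ with probability $\vartheta$, and in that case $X_i$ has law $m$.

The marked sequence thus splits into independent, identically distributed words $(a_1,\dots,a_k,\star)$, and $k\geq0$ has probability $\vartheta(1-\vartheta)^k$. With $K_-=K-\vartheta\mathbf 1_{a=1}$, a word has density
\[\mathcal L(a_1,\dots,a_k)=\vartheta\int\prod_{i=1}^kK_-(x_{i-1},x_i,a_i)\prod_{i=0}^km'(x_i)\dd x_i.\]
The first $n$ words determine $S_1,\dots,S_n$.

\emph{Step 2: likelihood ratio of a word.} We claim that $|\log(\mathcal L/\mathcal L^0)|\lesssim(k+1)\eta$. By Lemma \ref{le:ker}, replacing one $K_-$ by $K_-^0$ costs a factor $1+O(\eta)$. In family (D), the same holds for replacing $m'$ by $1$, and the claim follows.

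In family (V), we first replace all the kernels, and then the factors $m'(x_i)$ one at a time. We may assume that $k\geq1$. Fix the other variables, and let $\Phi(x_i)$ be the product of the one or two base kernels that contain $x_i$. It is supported in $[0,a]$, where $a$ is the smaller of the adjacent letters. If $a\leq\alpha$ or $\Phi\equiv0$, nothing changes. Otherwise, by Lemma \ref{le:ker}, $\Phi$ is bounded in $C^1([0,a])$ and $\Phi(x)\geq c(a-x)^2$. An integration by parts gives
\[\left|\int_0^a\Phi\,\xi'\right|\lesssim\|\xi\|_\infty\lesssim\eta\int_0^a\Phi.\]
So each replacement again costs a factor $1+O(\eta)$, and the claim is proved.

\emph{Step 3: conclusion.} For small $\varepsilon$, the $\chi^2$ divergence of one word from the base model is at most
\[\sum_{k\geq0}\vartheta(1-\vartheta)^k\left(e^{C(k+1)\eta}-1\right)^2\lesssim\eta^2.\]
The Kullback--Leibler divergence of $(S_1,\dots,S_n)$ from the base model is therefore $O(n\eta^2)$. Take $h$ of order $h_2$ in (V), and of order $h_1$ in (D). In both cases, $n\eta^2\lesssim\varepsilon^2N$.

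By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy}, there are at least $2^{N/8}$ vectors $\zeta$ at Hamming distance at least $N/8$ from each other and from $0$. In (V), the corresponding functions $\sigma^2$ are $c\varepsilon h^s$-separated in $L^2(I)$, and the functions $\mathsf M(a)=1-a-\xi(a)$ are $c\varepsilon h^{s+1}$-separated. In (D), the drifts are $c\varepsilon h^{s-1}$-separated. For a small fixed $\varepsilon$, the divergences are at most $\frac1{16}\log2^{N/8}$. Fano's method \cite[Theorem 2.5]{Tsy} then shows that every estimator errs by half the separation, with probability at least $c$, in one of these models.
\end{proof}

\section{Risk Measures}\label{sec:risk}

\subsection{Definitions}

In one of the two definitions used in \cite{BDGMR}, a heat wave is a run of $D$ days during which the temperature stays over a threshold $a$. We fix an integer $D\geq1$ and consider
\[\mathsf H(a)=\P\Big(\inf_{0\leq t\leq D}X_t>a\Big),\qquad\mathsf A(a)=\E\int_0^1(X_t-a)_+\dd t,\qquad\mathsf M(a)=\E\int_0^1\mathbf 1_{X_t>a}\dd t.\]
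These are the probability of a heat wave on $D$ given days, the mean daily area over the threshold, and the mean daily time over the threshold. None of the three random quantities involved is observed. We estimate the risk measures by their values $\widehat{\mathsf H}_n$, $\widehat{\mathsf A}_n$, $\widehat{\mathsf M}_n$ in the model $\widehat\theta_n$.

\subsection{Rates}

\begin{theorem}\label{th:risk}
For each threshold $\alpha\in\,]0,1[$, with $\Lambda_n=\exp(C\log^{1/3}n)$,
\begin{gather*}
\sup_{\theta\in\Theta}\left(\E_\theta|\widehat{\mathsf H}_n(\alpha)-\mathsf H(\alpha)|^2+\E_\theta|\widehat{\mathsf A}_n(\alpha)-\mathsf A(\alpha)|^2\right)^{1/2}\leq\Lambda_n\,n^{-\frac12},\\
\sup_{\theta\in\Theta}\left(\E_\theta\|\widehat{\mathsf M}_n-\mathsf M\|_{L^2(I)}^2\right)^{1/2}\leq\Lambda_n\,n^{-\frac{s+1}{2s+3}}.
\end{gather*}
By Theorem \ref{th:low}, no estimator improves the exponent $(s+1)/(2s+3)<1/2$.
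\end{theorem}

\begin{proof}
Let $P=\ell-p$ be the distance to the upper boundary in natural scale. We apply Lemma \ref{le:rec} with $\tau=p$, $\B=C(I)$ and $\delta=\delta_0$. By \eqref{eq:key},
\[P(x)=\int_x^1\frac{\left(1/(\lambda_1\circ p)\right)'}{\gamma_1\circ p}.\]
Since $\lambda_1\circ p$ and $\gamma_1\circ p$ are bounded in $C^1$ and bounded below, an integration by parts gives $\sup_I|\Delta P|\leq\Lambda_n\delta_0$.

For $\mathsf H$ and $\mathsf A$, the argument is symmetric in $\theta$ and $\tilde\theta$, so we may assume that $t_0:=P(\alpha)\leq\tilde P(\alpha)$. Write $\check g(t)=g(\ell-t)$. The $\varphi_q$ are Lipschitz and $\check\varphi_q\circ P=\varphi_q\circ p$. Hence $|\Delta\check\varphi_q|\leq\Lambda_n\delta_0$ on $[0,t_0]$.

\emph{Step 1: a weak bound on $\Delta\check\rho$.} We claim that
\begin{equation}\label{eq:dual}
\left|\int_0^{t_0}\Gamma\,\Delta\check\rho\right|\leq\Lambda_n\delta_0\|\Gamma\|_{C^2}\qquad\text{whenever }\Gamma(t_0)=0.
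\end{equation}
Write $\Gamma=\Gamma_1\check\varphi_1+\Gamma_2\check\varphi_2$ with $\Gamma_q=\Gamma\check\varphi_q/(\check\varphi_1^2+\check\varphi_2^2)$. By \eqref{eq:phi},
\[\check\varphi_q\,\Delta\check\rho=-\left(\Delta(\check\varphi_q/\nu_q)\right)''-\tilde{\check\rho}\,\Delta\check\varphi_q.\]
We multiply by $\Gamma_q$ and integrate twice by parts. All the resulting terms obey the claimed bound, except possibly the boundary values of $\Gamma_q\,(\Delta(\check\varphi_q/\nu_q))'$. These vanish. Indeed, $\Gamma_q(t_0)=0$ and $\Gamma_1(0)=0$, and $\check\varphi_2'(0)=0$ in both models.

\emph{Step 2: the area.} We have $\mathsf A(\alpha)=\int_0^{P(\alpha)}(P^{-1}-\alpha)\check\rho$, and $|\Delta(P^{-1})|\leq\Lambda_n\delta_0$ on $[0,t_0]$. So \eqref{eq:dual} with $\Gamma=P^{-1}-\alpha$ gives $|\Delta\mathsf A(\alpha)|\leq\Lambda_n\delta_0$.

\emph{Step 3: the heat wave.} In this step, $f_D$, $L_y$, $u$ and $J$ refer to the diffusion $P(X)$, whose speed density is $\check\rho$. We have $\mathsf H(\alpha)=f_D(P(\alpha))$, and $f_D$ is Lipschitz by \eqref{eq:f1}. It is therefore enough to bound $\Delta f_D$ at the common point $t_0$.

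Let $u=u_{z,t_0}$. Integrating $(u'\tilde u-u\tilde u')'=z\,u\tilde u\,\Delta\check\rho$ gives $\Delta J(z,t_0)=\int_0^{t_0}u\tilde u\,\Delta\check\rho$. Since $\langle1,(z-L_{t_0})^{-1}1\rangle_{t_0}=(\int_0^{t_0}\check\rho-J)/z$, we get
\[\Delta f_D(t_0)=\Ical_D\left[\int_0^{t_0}\frac{1-u\tilde u}z\,\Delta\check\rho\right].\]
The function $(1-u\tilde u)/z$ vanishes at $t_0$. By \eqref{eq:u} and the differential equations for $u$ and $\tilde u$, its $C^2$ norm is at most $C(1+|z|)^C$. Thus \eqref{eq:dual} gives $|\Delta\mathsf H(\alpha)|\leq\Lambda_n\delta_0$.

\emph{Step 4: the time over the threshold.} We show that $\|\Delta\mathsf M\|_{L^2(I)}\leq\Lambda_n\delta_2$. As $\delta_0\lesssim\delta_2$, we may assume that $\delta_0$ is small. By \eqref{eq:back}, $\Delta\mathsf M(a)=\int_{R(a)}^0\Delta\mu+O(\delta_0)$ on $I$. By Lemma \ref{le:weak}, $\Delta\mathsf M$ is then within $\Lambda_n\delta_2$ of a constant in $L^2(I)$. Since $\int_I\Delta\mathsf M=\Delta\mathsf A(\alpha)$, this constant has modulus at most $\Lambda_n\delta_2$.

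The theorem follows from $\E Z^2\leq C$.
\end{proof}

\section{Conclusion and future research directions}

Daily suprema determine the whole dynamics of a stationary scalar diffusion, so the approach of \cite{BDGMR} does not depend on a parametric model. In the reflected model, they give the same minimax rate as daily values for the volatility, and a better one for the drift. They give the probability of a heat wave and the area over a threshold at an almost parametric rate. They are worse than daily values for the mean time over a threshold, which the empirical cdf of those values estimates at the rate $n^{-1/2}$.

Several questions remain. Our rates concern a compact state space. On the real line the spectrum may be denser, as for the OU process, and Step 2 in the proof of Theorem \ref{th:up} would need a new argument. The estimator uses the value of $s$, and we have not studied its computation. We do not know whether the factor $\Lambda_n$ can be removed from Theorem \ref{th:risk}, or whether the joint law of two consecutive suprema already determines every regular diffusion.

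\section{Appendix}

Here $\B$ is $C(U)$ with the uniform norm, or $H^1(U)$ with the equivalent norm $\|f\|_\infty+\|f'\|_{L^2}$. Both are Banach algebras. A bounded element which is at least $c$ everywhere has a bounded inverse.

\begin{lemma}\label{le:prony}
Let $x_k=\sum_{i\geq1}d_i\kappa_i^k$, where $d_i,\kappa_i\in\B$ satisfy
\[\|d_i\|\leq Ce^{Ci},\qquad\|\kappa_i\|\leq Ce^{-ci^2},\qquad0\leq\kappa_i\leq\kappa_1-c\quad(i\geq2).\]
Let $\tilde x_k$ be a second such sequence. Suppose that $\delta\geq1/n$ and $\|\Delta x_k\|\lesssim2^k\delta$ for all $k\geq1$.
\begin{enumerate}
\item[(a)] If $d_1,\tilde d_1\geq c$, then $\|\Delta\kappa_1\|+\|\Delta d_1\|\leq\Lambda_n\delta$.
\item[(b)] If $\|\Delta\kappa_1\|\leq\Lambda_n\delta$, then $\|\Delta d_1\|\leq\Lambda_n\delta$, with a larger constant in $\Lambda_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conclusions are trivial unless $\Lambda_n\delta$ is small. We may then assume that $\|\Delta\kappa_1\|_\infty$ is small. This is clear in case (b). In case (a), it holds because $x_k^{1/k}\to\kappa_1$ uniformly, at a speed that depends only on the constants. So $\kappa_1-\tilde\kappa_i\geq c$ for $i\geq2$.

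For $N\geq2$, consider the polynomial with coefficients in $\B$
\[\Pi(T)=T\prod_{i=2}^N(T-\kappa_i)(T-\tilde\kappa_i).\]
The element $\Pi(\kappa_1)$ has an inverse of norm at most $C^N$. Let $\Psi(T)=\sum_{k\geq1}\beta_kT^k$ be either $\Pi(T)$ or $(T-\tilde\kappa_1)\Pi(T)$. Then $\sum_k2^k\|\beta_k\|\leq C^N$, and $\sum_k\beta_kx_k=\sum_id_i\Psi(\kappa_i)$. The terms with $2\leq i\leq N$ vanish. For $i>N$,
\[\|\Psi(\kappa_i)\|\leq C^N\|\kappa_i\|\prod_{i'=2}^Ne^{-2c(i')^2}\leq C^Ne^{-cN^3}\|\kappa_i\|.\]
The same holds for $\tilde x_k$, with the same $\Psi$. Choose $N$ of order $\log^{1/3}n$ such that $e^{-cN^3}\leq1/n$. Then $C^N\leq\Lambda_n$ and
\[\|d_1\Psi(\kappa_1)-\tilde d_1\Psi(\tilde\kappa_1)\|\leq\Lambda_n\delta.\]
The first choice of $\Psi$ proves (b), since $\|\Pi(\kappa_1)-\Pi(\tilde\kappa_1)\|\leq C^N\|\Delta\kappa_1\|$. The second gives $\|d_1\Pi(\kappa_1)\Delta\kappa_1\|\leq\Lambda_n\delta$. In case (a) this bounds $\Delta\kappa_1$, and (b) then bounds $\Delta d_1$.
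\end{proof}

\begin{lemma}\label{le:log}
Let $x_k=\sum_{i\geq1}\gamma_i\kappa_i^k$, with real numbers $\gamma_i\geq0$, $\sum_i\gamma_i\leq1$ and $0<\kappa_i\leq e^{-ci^2}$. Let $\tilde x_k$ be a second such sequence, with $|\Delta x_k|\lesssim2^kn^{-c}$ for all $k\geq1$. Then, for each fixed $k\geq1$,
\[\Big|\Delta\sum_{i\geq1}\gamma_i\kappa_i^k\log\kappa_i\Big|\leq\omega_n.\]
\end{lemma}

\begin{proof}
Let $t\geq1$. Let $1=a_1>a_2>\dots>a_N$ consist of $1$ and of the distinct values of $\kappa_i$ and $\tilde\kappa_i$ which are at least $e^{-t}$. Then $N\leq C\sqrt t$. Let $\Pi$ be the polynomial of degree less than $N$ which interpolates $\log$ at these points. The divided differences of order $r$ have modulus at most $e^{rt}$. By Newton's formula, the moduli of the coefficients of $\Pi$ add up to at most $\exp(Ct^{3/2})$. Hence
\[\Big|\sum_i\gamma_i\kappa_i^k\Pi(\kappa_i)-\sum_i\tilde\gamma_i\tilde\kappa_i^k\Pi(\tilde\kappa_i)\Big|\leq2^kn^{-c}\exp(Ct^{3/2}).\]
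We have $\log\kappa=\int_0^\infty\left(\frac1{1+w}-\frac1{\kappa+w}\right)\mathrm dw$. For $0<\kappa<e^{-t}$, the interpolation error is therefore
\[|\log\kappa-\Pi(\kappa)|=\int_0^\infty\prod_{r=1}^N\frac{a_r-\kappa}{a_r+w}\,\frac{\mathrm dw}{\kappa+w}\leq\int_0^\infty\frac{\mathrm dw}{(1+w)(\kappa+w)}\leq2\log\frac1\kappa.\]
Replacing $\Pi$ by $\log$ thus changes each of the two sums by at most $2te^{-t}$. For large $n$, we take $t$ to be a small multiple of $\log^{2/3}n$. For bounded $n$, the result is trivial.
\end{proof}

\end{document}
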